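\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\newcommand{\G}{\mathcal G}
\newcommand{\Gh}{\hat{\mathcal G}}
\newcommand{\lb}{\bar\lambda}
\newcommand{\Pm}{P^{\pi}_{\min}}

\title{Completing the Square: A Short Proof of the RCCDA\\
Budget Guarantee under Concept Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model whose data drift must be retrained, and retraining draws on a limited
budget. The RCCDA policy of Piaseczny, Shisher, Wang and Brinton schedules
updates with a threshold rule, and their main guarantee bounds its expected
overspending. Their proof compares the policy with an auxiliary randomized one
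and estimates the losses of both. We replace it with one completed square and a
one-line induction, using no probability. The resulting bound implies theirs at
every horizon and has smaller constants. It holds on every sample path, for all
positive update costs, and for every gain estimator that is bounded above. We
also give a shorter derivation of their companion convergence bound.
\end{abstract}

\section{Introduction}

Deployed models lose accuracy as their data change. On a device with little
energy or computation to spare, the model cannot be updated at every step, so a
policy must choose when to pay for an update. Such a policy is useful only if
its spending can be certified.

Piaseczny et al.~\cite{rccda} proposed RCCDA for this task and proved two
theorems. Their stability theorem \cite[Theorem 5.3]{rccda} bounds the amount by
which RCCDA exceeds its budget. It is their only theorem about the algorithm
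itself, and we regard it as the main one. Their convergence theorem
\cite[Theorem 5.1]{rccda} bounds the average squared gradient under a general
update policy and motivates the design. We prove both, under the same numbers.

\textbf{Fundamental Challenges.} The original stability proof introduces a
randomized comparison policy and computes two moments of its spending. It then
bounds eight expected loss terms, one through Pinsker's inequality, and finishes
with Jensen's inequality. It needs an error-free estimate of the gain from
updating, and its moment calculation assumes that no update costs less than the
per-step budget. Deterministic queue bounds are a familiar alternative. The
usual ones, however, are linear in the trade-off parameter $V$, whereas the
bound to be proved grows only as $\sqrt V$ at a fixed horizon. This leads to our
question:

\textbf{\textit{Can the full finite-horizon guarantee be read directly from the
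threshold rule?}}

\textbf{Contributions.} It can, because the threshold is half a difference of
two squares.
\begin{itemize}
\item \textbf{Stability Analysis:} We prove the main theorem by a few lines of
algebra (Theorem~\ref{thm:stab}, Appendix~\ref{app:stab}). The comparison
policy, its moments, and the Pinsker and Jensen inequalities are no longer
needed. Neither are three of the four assumptions.
\item \textbf{Stronger Guarantees:} The same recursion covers inexact estimators
and gives an $\mathcal O(1/T)$ violation bound that does not depend on the costs
(Corollary~\ref{cor:window}).
\item \textbf{Convergence Analysis:} We reduce the convergence theorem, by an
exact identity, to the classical estimate for one stochastic gradient step
(Theorem~\ref{thm:conv}). This part streamlines the original argument without
changing its underlying idea.
\end{itemize}

\section{Related Work}

\textbf{Drift-Plus-Penalty.} The model, the policy and the target inequalities
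are from \cite{rccda}, which contains the only earlier proof of the stability
theorem that we know. Virtual queues, squaring the queue recursion, and bounding
the constraint violation by the final queue length are standard parts of Neely's
framework \cite{neelybook}; see \cite[Section II]{neelysimple}. Sample-path
versions of the framework appear in \cite{neelyuniversal}. The usual algorithm
keeps only the part of the drift that is linear in the action. RCCDA also keeps
the quadratic part, as does the scheduling policy of Liu, Tan and Xu
\cite{liu}. Our proof relies on this feature.

\textbf{Deterministic Queue Bounds.} The closest idea to ours is that a
controller with bounded rewards idles once its queue is long, which caps the
queue. Neely uses it in \cite{neelyrenewal}. A recent instance is
\cite[Lemma 1]{leewong}, where nonzero costs are bounded above and below. Lu,
Balseiro and Mirrokni \cite[Proposition 2]{lbm} bound the dual variable of an
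allocation algorithm in terms of the ratio of maximum reward to budget, under a
step-size condition involving the maximum cost. Corollary~\ref{cor:window} is an
analogue of their bound. We borrow the comparison with idling from this line of
work. What we add is that, for the RCCDA threshold, the cost cancels from the
comparison entirely, and that the remaining recursion yields the stability
theorem at every horizon.

\textbf{Stochastic Gradient Descent.} The expected decrease of a smooth function
in one stochastic gradient step is classical; see Ghadimi and Lan \cite{gl} and
Bottou, Curtis and Nocedal \cite[Section 4]{bcn}. Both our convergence proof and
that of \cite{rccda} rest on this calculation, which we carry out in full.

\section{Methodology}

\subsection{System Model}

We use the notation of \cite{rccda}. At time $t$ an agent holds a dataset
$\D_t$, from which it draws an inference batch $\xi_t$ and an independent
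training batch $\zeta_t$. The loss of parameters $\theta\in\mathbb R^d$ on a
batch $\omega$ is $f(\theta,\omega)$. We identify $\D_t$ with its sampling law,
so that $f(\theta,\D_t)=\E_{\omega\sim\D_t}f(\theta,\omega)$. Given a learning
rate $\eta>0$, the agent chooses an action $\pi(t)\in\{0,1\}$ and sets
\[
\theta_t=\theta_{t-1}-\pi(t)\,\eta\,\nabla f(\theta_{t-1},\zeta_t).
\]
An update at time $t$ has a given cost $\lambda(t)>0$, and the budget is $\lb>0$
per step.

\subsection{Problem Formulation}

Fix a horizon $T\ge1$ and put
\[
W=\sum_{t=0}^{T-1}\bigl(\lambda(t)\pi(t)-\lb\bigr),
\qquad
S=\sum_{t=0}^{T-1}\bigl(\lambda(t)-\lb\bigr).
\]
Thus $W$ is the total overspending, and $S$ is the overspending of an agent that
always updates. In particular, $W\le S$. Multiplied by $T$, the inequality of
\cite[Theorem 5.3]{rccda} reads
\begin{equation}\label{eq:target}
\E[W]\le\sqrt{\lb S+10VBT+2VB\sum_{t=0}^{T-1}\sqrt{2\delta(t)}}\,.
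\end{equation}
Here $V>0$ is a parameter of the policy, $B$ bounds the loss, and $\delta(t)$
bounds the concept drift. Our goal is to prove \eqref{eq:target}.

\section{Policy Design}

\textbf{Virtual Queue.} RCCDA records its debt in the queue
\begin{equation}\label{eq:queue}
Q(0)=0,\qquad Q(t+1)=\max\{0,\;Q(t)+\lambda(t)\pi(t)-\lb\}.
\end{equation}

\textbf{Decision-Making.} Given an estimate $\Gh_t$ of the gain from updating,
it sets $\pi(t)=1$ exactly when
\begin{equation}\label{eq:rule}
V\Gh_t\ \ge\ \C(t):=\lambda(t)Q(t)+\tfrac12\bigl[\lambda(t)^2-2\lb\lambda(t)\bigr].
\end{equation}

\textbf{Estimators.} For $a\in\{0,1\}$, let $\theta^a_t$ and $\theta^a_{t+1}$ be
the iterates obtained from $\theta_{t-1}$ by taking action $a$ at time $t$ and
action $\pi(t+1)$ at time $t+1$. The \emph{zero-error estimator} of \cite{rccda}
is $\Gh_t=\G(t)$, where
\begin{equation}\label{eq:gain}
\G(t)=\bigl[f(\theta^0_t,\xi_{t+1})-f(\theta^1_t,\xi_t)\bigr]
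+\bigl[f(\theta^1_{t+1},\xi_{t+1})-f(\theta^0_{t+1},\xi_{t+1})\bigr].
\end{equation}
This quantity depends on the future. That causes no difficulty below, since our
stability proof applies to any sequence satisfying \eqref{eq:queue} and
\eqref{eq:rule}. The estimator implemented in \cite{rccda} is also a sum of two
loss differences, with weights $K_p,K_d\ge0$.

\section{Theoretical Analysis}

We state the assumptions and the convergence bounds first, and then the stability
bounds. The two parts are independent. Complete proofs are in the appendices.

\subsection{Convergence Analysis}

Let $\F_t$ be the $\sigma$-field generated by $\theta_0,\dots,\theta_t$ and
$\D_0,\dots,\D_{t+1}$. Write $g_t=\nabla f(\theta_t,\D_{t+1})$ and
$\hat g_t=\nabla f(\theta_t,\zeta_{t+1})$. The following are the assumptions of
\cite{rccda}, in the form in which its proofs use them.

\textbf{Assumption 1 (Smoothness).} \textit{Each $f(\cdot,\D_t)$ has an
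$L$-Lipschitz gradient.}

\textbf{Assumption 2 (Bounded Variance).} \textit{$\E[\hat g_t\mid\F_t]=g_t$ and
$\E[\|\hat g_t-g_t\|^2\mid\F_t]\le\sigma^2$.}

\textbf{Assumption 3 (Bounded Concept Drift).}
\textit{$\mathrm D_{\mathrm{KL}}(\D_t\,\|\,\D_{t+1})\le\delta(t)$.}

\textbf{Assumption 4 (Bounded Loss).} \textit{$0\le f(\theta,\omega)\le B$ for
every batch $\omega$ and every $\theta$ reachable by some action sequence.}

In \cite{rccda}, Assumption 4 is printed for $f(\theta_t,\D_t)$, but it is
applied to individual batches and to the iterates of other policies.
Section~\ref{sec:examples} shows that the printed wording alone does not imply
\eqref{eq:target}.

In this subsection only, we use the causal policies of the original convergence
proof: given $\F_t$, the action $\pi(t+1)$ is independent of $\zeta_{t+1}$ and
equals $1$ with probability at least $\Pm$. Losses are taken to be integrable, so
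that the expectations below are defined. Put
\[
\Delta f_\delta(t)=f(\theta_t,\D_{t+1})-f(\theta_t,\D_t),\qquad
R=f(\theta_0,\D_0)-f(\theta_T,\D_T)+\sum_{t=0}^{T-1}\Delta f_\delta(t).
\]

\begin{theorem}\label{thm:conv}
Under Assumptions 1--2, every $\eta<2/L$ satisfies
\begin{equation}\label{eq:convsharp}
\Pm\,\eta\Bigl(1-\frac{L\eta}{2}\Bigr)\sum_{t=0}^{T-1}\E\|g_t\|^2
\le\E[R]+\frac{L\eta^2\sigma^2}{2}\sum_{t=1}^{T}\E[\pi(t)].
\end{equation}
In particular, if $\eta<2\Pm/L$ and $\mu=\eta\Pm-L\eta^2/2$, then
\begin{equation}\label{eq:conv}
\frac1T\sum_{t=0}^{T-1}\E\|g_t\|^2
\le\frac{\E[R]}{T\mu}+\frac{L\eta}{2\Pm-L\eta}\,\sigma^2.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:conv}
If Assumptions 3--4 also hold, then $\E[R]$ may be replaced in
\eqref{eq:convsharp} and \eqref{eq:conv} by
$B\bigl(1+\sum_{t=0}^{T-1}\sqrt{\delta(t)/2}\bigr)$.
\end{corollary}

The key observation is that $R$ equals the sum of the decreases achieved by the
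individual updates, each measured on its own dataset. Once we condition on the
action, each step either does nothing or is an ordinary stochastic gradient
step. See Appendix~\ref{app:conv}.

\textbf{Discussion.} Inequality \eqref{eq:conv} is \cite[Theorem 5.1]{rccda}
with its expectations restored. They are dropped near the end of the original
proof, but the statement is false without them (Section~\ref{sec:examples}).
Corollary~\ref{cor:conv} is \cite[Corollary 5.2]{rccda} with the drift term
halved. For $T=1$ and $\pi\equiv1$, \eqref{eq:conv} is exactly the classical
one-step estimate, so every proof of the theorem must establish that estimate.

\subsection{Stability Analysis}

We now turn to the main result.

\begin{theorem}\label{thm:stab}
Suppose that \eqref{eq:queue} and \eqref{eq:rule} are run with $\Gh_t\le\Gamma$
for all $t$, where $\Gamma\ge0$. If $S<0$, then $W<0$. If $S\ge0$, then on every
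sample path
\begin{equation}\label{eq:stab}
W\le\sqrt{\lb S+2V\Gamma T}.
\end{equation}
Under Assumption 4, the zero-error estimator admits $\Gamma=2B$. It therefore
satisfies \eqref{eq:target} whenever the square root in \eqref{eq:target} is
defined, and it stays within budget otherwise.
\end{theorem}

The proof starts from the identity
\begin{equation}\label{eq:square}
2\,\C(t)=\bigl(Q(t)-\lb+\lambda(t)\bigr)^2-\bigl(Q(t)-\lb\bigr)^2.
\end{equation}
An update therefore leaves the squared queue at most $2V\Gamma$ above
$(Q(t)-\lb)^2$, whatever it costs. Induction gives
$Q(T)^2\le\lb^2+2V\Gamma T$, and the theorem follows from
$W\le\min\{Q(T),S\}$. See Appendix~\ref{app:stab}. The same recursion gives a
bound that does not grow with time.

\begin{corollary}\label{cor:window}
If $\Gh_t\le\Gamma$ for all $t$, where $\Gamma\ge0$, then on every sample path
and for all integers $0\le s<u$,
\[
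\sum_{t=s}^{u-1}\bigl(\lambda(t)\pi(t)-\lb\bigr)\le\lb+\frac{V\Gamma}{\lb}.
\]
\end{corollary}

\textbf{Discussion.} For the zero-error estimator, \eqref{eq:stab} lowers the
constant $10$ in \eqref{eq:target} to $4$ and removes both the drift term and
the expectation. Assumptions 1--3 are not used. The accuracy of the estimator is
also irrelevant: under Assumption 4, the implemented estimator is covered with
$\Gamma=(K_p+K_d)B$. Finally, Corollary~\ref{cor:window} shows that the average
violation $W/T$ is at most $\mathcal O(1/T)$ even for unbounded costs. The rate
obtained in \cite{rccda} is $\mathcal O(1/\sqrt T)$, for bounded costs.

\section{Examples}\label{sec:examples}

The first example shows that \eqref{eq:stab} is sharp. The other two explain our
reading of the original statements. None is needed for the proofs.

\textbf{Sharpness.} Let $\Gh_t=\Gamma>0$, and choose each $\lambda(t)$ to be the
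positive root of $\C(t)=V\Gamma$. The policy always updates, and
\eqref{eq:square} gives
\[
Q(t+1)=\sqrt{(Q(t)-\lb)^2+2V\Gamma},\qquad W=S=Q(T).
\]
As $\lb\to0$ with $T$ fixed, $W^2\to2V\Gamma T$ and $\lb S\to0$. Hence the
coefficient $2$ in \eqref{eq:stab} cannot be reduced for general estimators.

\textbf{Expectations in the Convergence Bound.} Let
$f(\theta,\omega)=1+\sin\theta$, so that $L=1$ and $\sigma=0$. Start at
$\theta=0$, choose the actions by independent fair coins, and take $\eta=1/2$.
With positive probability no update occurs up to time $T$. On that event every
$g_t$ equals $1$ and $R=0$, so \eqref{eq:conv} without expectations would read
$1\le0$.

\textbf{Batch Losses in the Stability Bound.} Let $f(\theta,z)=z$, with batches
consisting of one uniform draw from the fixed dataset $\{-2450,2450\}$. All
gradients and all full-dataset losses vanish. Take $T=V=B=\lb=1$,
$\lambda(0)=100$ and $\delta(0)=1/2$. Then $\C(0)=4900$ and
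$\G(0)=\xi_1-\xi_0$, so the policy updates with probability $1/4$. Thus
$\E[W]=24$, while the right side of \eqref{eq:target} is $\sqrt{111}$. A bound on
full-dataset losses alone is therefore insufficient.

\section{Conclusion and Limitations}

The budget guarantee of RCCDA follows from the algebraic form of its threshold
and an upper bound on the estimated gain. This gives a short deterministic proof
and a stronger conclusion. Our stability results concern spending only, and say
nothing about how well the updates are timed. As in \cite{rccda}, the convergence
bound is informative only for causal policies with $\Pm>0$, a condition that a
threshold policy need not satisfy.

\appendix

\section{Convergence Proofs}\label{app:conv}

\subsection{Proof of Theorem~\ref{thm:conv}}

Let $d_t=f(\theta_t,\D_{t+1})-f(\theta_{t+1},\D_{t+1})$. The differences
$d_t-\Delta f_\delta(t)$ telescope, so $R=\sum_{t=0}^{T-1}d_t$. Integrating the
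$L$-Lipschitz gradient along the segment from $\theta_t$ to $\theta_{t+1}$ gives
\[
d_t\ge\pi(t+1)\Bigl(\eta\langle g_t,\hat g_t\rangle
-\frac{L\eta^2}{2}\|\hat g_t\|^2\Bigr).
\]
By causality and Assumption 2, conditionally on both $\F_t$ and $\pi(t+1)$, the
vector $\hat g_t$ has mean $g_t$ and second moment at most
$\|g_t\|^2+\sigma^2$. Hence
\[
\E[d_t]\ge\eta\Bigl(1-\frac{L\eta}{2}\Bigr)\E\bigl[\pi(t+1)\|g_t\|^2\bigr]
-\frac{L\eta^2\sigma^2}{2}\,\E[\pi(t+1)].
\]
Since $g_t$ is $\F_t$-measurable,
$\E[\pi(t+1)\|g_t\|^2]\ge\Pm\,\E\|g_t\|^2$. Summing over $t$ proves
\eqref{eq:convsharp}. For \eqref{eq:conv}, use $0<\mu\le\Pm\eta(1-L\eta/2)$ on
the left and $\pi(t)\le1$ on the right, and divide by $T\mu$. \qed

\subsection{Proof of Corollary~\ref{cor:conv}}

The means of a $[0,B]$-valued function under laws $p$ and $q$ differ by at most
$B\sup_A|p(A)-q(A)|$. Pinsker's inequality \cite[Lemma 2.5]{tsybakov} states that
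this supremum is at most $\sqrt{\mathrm D_{\mathrm{KL}}(p\,\|\,q)/2}$. So
$\Delta f_\delta(t)\le B\sqrt{\delta(t)/2}$. Together with
$f(\theta_0,\D_0)-f(\theta_T,\D_T)\le B$, this gives the bound on $R$. \qed

\section{Stability Proofs}\label{app:stab}

\subsection{Proof of Theorem~\ref{thm:stab}}

The rule \eqref{eq:rule} gives $\pi(t)\,\C(t)\le V\Gamma$ for either action. By
\eqref{eq:queue} and \eqref{eq:square},
\begin{equation}\label{eq:rec}
Q(t+1)^2\le\bigl(Q(t)-\lb\bigr)^2+2\pi(t)\,\C(t)
\le\bigl(Q(t)-\lb\bigr)^2+2V\Gamma.
\end{equation}
Since $(Q(t)-\lb)^2\le\max\{Q(t)^2,\lb^2\}$, induction gives
$Q(t)^2\le\lb^2+2V\Gamma t$. Summing
$\lambda(t)\pi(t)-\lb\le Q(t+1)-Q(t)$ then yields
\[
W\le Q(T)\le\sqrt{\lb^2+2V\Gamma T}.
\]
This proves \eqref{eq:stab} if $S\ge\lb$. If $0\le S<\lb$, then
$W\le S\le\sqrt{\lb S}$. If $S<0$, then $W\le S<0$.

Under Assumption 4, each bracket in \eqref{eq:gain} is at most $B$, so
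$\Gamma=2B$ is admissible. For $S\ge0$, the right side of \eqref{eq:stab} is then
at most that of \eqref{eq:target}. For $S<0$, which is the only case in which the
radicand in \eqref{eq:target} can be negative, we have $W<0$. \qed

\subsection{Proof of Corollary~\ref{cor:window}}

Put $r=V\Gamma/\lb$. If $0\le Q(t)\le\lb+r$, then $(Q(t)-\lb)^2\le\lb^2+r^2$, and
\eqref{eq:rec} gives $Q(t+1)^2\le\lb^2+r^2+2\lb r=(\lb+r)^2$. Hence
$Q(t)\le\lb+r$ for all $t$. By \eqref{eq:queue}, the sum in the corollary is at
most $Q(u)-Q(s)\le\lb+r$. \qed

\end{document}
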